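# Relative-Error Paring of Gaussian KDEs in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paring a kernel density estimate (KDE) means replacing it with one that has far fewer points. Finding the best $m$-point replacement is a nonconvex problem. In this paper, we approximate its optimum for the Gaussian kernel and the $L_2$ distance, with the bandwidth held fixed and the centers and weights free. For every data set in every dimension, a deterministic algorithm returns at most $3m^3$ nonnegatively weighted points whose error is at most $46m^{3/2}$ times that of the best $m$-term approximation, even one with signed weights. The algorithm runs in polynomial time in exact arithmetic. If the average kernel overlap of each data point with the data is at least $\beta$, the factor improves to $1+\delta$, using $m^3\,\mathrm{poly}(1/\beta,1/\delta)$ points. Neither size bound involves the dimension, the number of data points, or the accuracy reached. We also show that a polynomial factor is unavoidable when nonnegative outputs of polynomial size compete with signed approximations, and that cubic size is unavoidable for methods which only project and reweight the data. Finally, we bound the effect of paring on mean shift steps and on nondegenerate modes.

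**Key words.** kernel density estimate, Gaussian mixture reduction, kernel quadrature, approximation algorithm, mean shift

**AMS subject classifications.** 62G07, 62H30, 65D32, 68W25

## 1. Introduction.

A kernel density estimate stores one kernel for each data point, so every use of it costs a pass over the data. The burden is heaviest in procedures such as mean shift [4], which evaluate the estimate many times. Yet a large KDE is often very close to a small one, and one would like to find the small one.

Freedman and Kisilev [8] named this task *KDE paring* and posed it as an optimization: among all KDEs with $m$ points, find the one nearest to a given KDE. Because the centers enter nonconvexly, they set the optimization aside and analyzed random sampling instead. The accuracy of sampling improves only polynomially with the sample size, even when a few well-placed kernels would be almost exact. We return to the optimization. If some $m$ kernels reproduce a KDE to a certain accuracy, however high, can a comparable approximation be found efficiently, in any dimension?

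**1.1. Contributions.** We answer this question for Gaussian kernels in the $L_2$ distance, the distance used in [8]. The formulation in [8] has equal weights and a free bandwidth. Ours has free weights and keeps the original bandwidth. Let $E_m$ be the smallest error attainable with $m$ kernels.

Our first result makes no assumption on the data. In polynomial time, in exact arithmetic, we find a weighted KDE with $O(m^3)$ points and error $O(m^{3/2})E_m$. Our second result assumes that the average kernel overlap of each data point with the data is at least $\beta$. It attains error $(1+\delta)E_m$ with $m^3\,\mathrm{poly}(1/\beta,1/\delta)$ points.

Neither bound has an additive term, and neither requires the optimal centers to be separated or the optimal weights to be bounded. To our knowledge, these are the first relative-error guarantees for this problem in which the running time is polynomial and the output size is polynomial in $m$, uniformly in the dimension.

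**1.2. Relation to prior work.** Local and convex heuristics for the problem have been studied under the names of reduced sets [2, 9] and mixture simplification [20]. They are not known to approximate $E_m$.

Coreset and thinning methods [3, 17] select a subset of the data, and their size bounds grow polynomially with the inverse accuracy. Moment matching converges much faster in low dimension. Ma, Wu, and Yang [15] determined its optimal worst-case rates on the line. These results do not compare the output with the optimum for the given data.

The closest work is that of Hayakawa, Oberhauser, and Lyons [11]; see also [16]. They use Carathéodory's theorem to preserve the integrals of leading kernel eigenfunctions while controlling one remainder function. Their squared error is bounded by a tail sum of eigenvalues. Our last step borrows this scheme. However, we preserve *products* of eigenfunctions of a different kernel, together with their first moments, and this makes the remainder quadratic. We must also move the points, since no subset method can attain our bounds (section 5.1).

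For tensors, Song, Woodruff, and Zhong [18] give relative-error approximations whose rank is exponential in the order of the tensor. A Gaussian KDE involves moment tensors of all orders. Algorithms that learn a mixture from samples [6, 12] have additive error, and their running times are not polynomial in the number of components.

Several ingredients of our proof have known ancestors:

- Writing a kernel as a square, and bounding approximation errors by low-rank approximation, are used for lower bounds in [13] and [15], respectively.
- Spectral projection of mixtures goes back to [19]. Keeping extra directions to obtain a factor $1+\delta$ follows [7].
- Lemma 3.4 is a commutator sum rule in the spirit of [1, 10].
- Lemma 3.6 is modeled on Gauss quadrature and on flat extensions of moment matrices [5].
- Lemma 3.7(b) is a partial coloring argument that blocks large eigenvectors, as in [14].

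**1.3. Paper outline.** Section 2 states the problem, the algorithm, and the two theorems. Section 3 contains the proofs. Section 4 applies the results to mean shift. Section 5 gives three examples that limit possible improvements, and section 6 concludes.

## 2. KDE paring with relative error.

**2.1. A brief review of weighted KDEs.** Let $K_{\mathbf H}$ be the centered Gaussian density on $\mathbb R^d$ with covariance $\mathbf H$. The input is

$$f(x)=\sum_{i=1}^n w_iK_{\mathbf H}(x-x_i),\qquad w_i>0,\quad \sum_i w_i=1.$$

The ordinary KDE has $w_i=1/n$. Coincident points are always merged. By a *weighted KDE* we mean any nonnegative combination of translates of $K_{\mathbf H}$. Its weights need not sum to one, which makes no difference to mean shift.

**2.2. The best compact KDE: The problem.** Define

$$E_m=\inf_{c_j\in\mathbb R,\ u_j\in\mathbb R^d}\Big\|f-\sum_{j=1}^m c_jK_{\mathbf H}(\cdot-u_j)\Big\|_2 .$$

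We call any sum in this infimum a *competitor*. Competitors may have negative weights, so a bound in terms of $E_m$ also holds against the best weighted KDE with $m$ points.

After a linear change of variables we may take $\mathbf H=\mathbf I/4$, and we divide all $L_2$ norms by $\|K_{\mathbf H}\|_2$. We identify a sum of kernels with the signed measure $\nu$ that places its weights at its centers. Its norm is then given by

$$\|\nu\|^2=\iint e^{-|x-x'|^2}\,d\nu(x)\,d\nu(x'). \tag{2.1}$$

The input is the measure $\mu=\sum_iw_i\delta_{x_i}$.

**2.3. A compact KDE via projection and reweighting.** The algorithm has three steps. It stops early whenever at most $m$ points remain.

1. *Project.* Choose a low-dimensional subspace $W$ by principal components, as in Lemma 3.2 or 3.3. Move each $x_i$ to its projection $P_Wx_i$, and multiply its weight by $e^{-|x_i-P_Wx_i|^2}$.

2. *Filter.* For the new points and weights, compute the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $e_p$ of the matrix
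$$S_{ij}=\sqrt{w_iw_j}\,e^{-|x_i-x_j|^2/2}.$$
Put $\psi_p(x_i)=\sqrt{\lambda_p/w_i}\,e_p(i)$ and
$$\tau=\Big(\sum_{p>m}\lambda_p^2\Big)^{1/2},\qquad \theta=\frac{\tau}{\sqrt m},\qquad N=\#\{p:\lambda_p>\theta\}. \tag{2.2}$$
Delete every point whose score $g(x)=\sum_{p\le N}(1-\theta/\lambda_p)\psi_p(x)^2$ is below a threshold $\gamma$.

3. *Reweight.* Using Lemma 3.7, find sparse nonnegative weights on the remaining points that preserve the integrals of $\psi_p\psi_q$ and $x\,\psi_p\psi_q$ for all $p,q\le N$.

Throughout, *polynomial time* means a number of operations polynomial in $n$ and $d$. The operations are exact real arithmetic, elementary functions, and symmetric eigendecompositions. We do not analyze rounding errors.

**Theorem 2.1.** *Let $f$ be a Gaussian KDE in any dimension, and let $m\ge1$. One can compute, deterministically and in polynomial time, a weighted KDE $\hat f$ with the same bandwidth and at most $3m^3$ points such that*

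$$\|f-\hat f\|_2\le 46\,m^{3/2}E_m .$$

**Theorem 2.2.** *Let $0<\beta,\delta\le1$, and suppose in addition that*

$$\sum_{j=1}^n w_j\exp\!\Big(-\tfrac14(x_i-x_j)^T\mathbf H^{-1}(x_i-x_j)\Big)\ge\beta\quad\text{for every } i. \tag{2.3}$$

*One can compute, deterministically and in polynomial time, a weighted KDE $\hat f$ with the same bandwidth and $O\big(m^3\log^2(2/\beta)/(\beta^2\delta^4)\big)$ points such that*

$$\|f-\hat f\|_2\le(1+\delta)E_m .$$

*The implied constant is absolute.*

*Proof.* Both theorems are proved in section 3. ∎

Condition (2.3) excludes nearly isolated points. Suppose that $\mathbf H=h^2\mathbf I$ and that the data fall into groups, each of diameter at most $Rh$ and weight at least $w_0$. Then (2.3) holds with $\beta=w_0e^{-R^2/4}$, wherever the groups lie and whatever the dimension.

The factor in Theorem 2.1 matters little when $E_m$ is very small, which is the case in which sampling is most wasteful. For example, if $E_m\le e^{-cm}$ for all $m$, then the theorem reaches error $\varepsilon$ with $O_c(\log^3(1/\varepsilon))$ points in every dimension.

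The factor can also be traded for a small loss in the exponent. In the normalization (2.1), Lemma 3.7(b) without constraints gives error $62/\sqrt M$ with $M$ points. Put $F=46m^{3/2}$, fix $0<\eta<1$, and choose $M$ to make this error at most $F^{1-1/\eta}$. The better of the two outputs has $(2m)^{O(1/\eta)}$ points, and its error is at most

$$\min\{FE_m,\ F^{1-1/\eta}\}\le E_m^{1-\eta}.$$

## 3. Proof of Theorems 2.1 and 2.2.

We first represent KDEs as operators. Let

$$\phi_x(y)=(2/\pi)^{d/4}e^{-|y-x|^2},\qquad T_\nu=\int\phi_x\phi_x^T\,d\nu(x),$$

where $uv^T$ denotes the operator $\langle v,\cdot\rangle u$ on real $L_2(\mathbb R^d)$. Norms of operators are Hilbert–Schmidt norms unless marked otherwise. Since $\langle\phi_x,\phi_{x'}\rangle=e^{-|x-x'|^2/2}$, we have

$$\|T_\nu\|=\|\nu\|.$$

Write $\rho=T_\mu$. It is positive definite on $V=\operatorname{span}\{\phi_{x_i}\}$, where its eigenvalues are those of $S$. An orthonormal eigenbasis is $v_p=\lambda_p^{-1/2}\sum_i\sqrt{w_i}\,e_p(i)\phi_{x_i}$, and $\psi_p(x_i)=\langle v_p,\phi_{x_i}\rangle$. The operator of a competitor has rank at most $m$. The Eckart–Young theorem therefore gives

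$$\sum_{p>m}\lambda_p^2\le E_m^2. \tag{3.1}$$

On Schwartz functions, define $A_k=y_k+\frac12\partial_k$ and its adjoint $A_k^*=y_k-\frac12\partial_k$. Put $A_\xi=\sum_k\xi_kA_k$. Here and below, the subscript $k$ denotes a coordinate. Direct calculation gives

$$A_k\phi_x=x_k\phi_x,\qquad A_kT_\nu=T_\nu A_k^*=\int x_k\,\phi_x\phi_x^T\,d\nu. \tag{3.2}$$

Also, $A_kA_l^*-A_l^*A_k=\delta_{kl}I$, so that

$$\|A_\xi^*v\|^2=\|v\|^2+\|A_\xi v\|^2\qquad\text{if }|\xi|=1. \tag{3.3}$$

For a linear subspace $W$, let $P_W^\perp=\mathbf I-P_W$. Let $\Gamma_W$ be the orthogonal projection $I\otimes\phi_0\phi_0^T$ on $L_2(W)\otimes L_2(W^\perp)$, and let $\mu_W$ be the measure produced by step 1. Then

$$\Gamma_W\phi_x=e^{-|P_W^\perp x|^2/2}\phi_{P_Wx},\qquad T_{\mu_W}=\Gamma_W\rho\,\Gamma_W. \tag{3.4}$$

The map $X\mapsto\Gamma_WX\Gamma_W$ is an orthogonal projection on operators, and it does not increase rank. Hence (3.1) remains true for the eigenvalues of $T_{\mu_W}$, with the original $E_m$ on the right. Moreover,

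$$\|\mu-\mu_W\|\le\|\mu-\nu\|\qquad\text{for every }\nu\text{ supported in }W. \tag{3.5}$$

We write $\sum_{k\perp W}$ for a sum over an orthonormal basis of $W^\perp$.

**Lemma 3.1.** *Let $v$ be a Schwartz function, and let $X$ be an operator with a Schwartz integral kernel. Then*

(a) $\|v\|^2-\langle v,\phi_x\rangle^2\le\sum_k\|(A_k-x_k)v\|^2$ *for every $x$;*

(b) $\|(I-\Gamma_W)v\|^2\le\sum_{k\perp W}\|A_kv\|^2$;

(c) $\|X-X^T\|^2\le2\sum_k\|A_kX-XA_k^*\|^2$.

*Proof.* We use the Gaussian Poincaré inequality: under a normal distribution with covariance $\sigma^2\mathbf I$, we have $\operatorname{Var}u\le\sigma^2\,\mathbb E|\nabla u|^2$.

For (a), apply it to $u=v/\phi_x$. The density $\phi_x^2$ is normal with covariance $\mathbf I/4$, and $(A_k-x_k)v=\frac12\phi_x\partial_ku$. For (b), apply (a) with $x=0$ in the variables of $W^\perp$, and integrate over $W$.

For (c), write the kernel $X(y,z)$ in the variables $s=(y+z)/2$ and $t=y-z$. This change preserves volume. Let $\omega(t)=\pi^{-d/4}e^{-|t|^2/2}$. The kernel of $A_kX-XA_k^*$ is

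$$(t_k+\partial_{t_k})X=\omega\,\partial_{t_k}(X/\omega).$$

The density $\omega^2$ is normal with covariance $\mathbf I/2$. Applying the Poincaré inequality for each $s$ shows that $X$ is within squared distance $\frac12\sum_k\|A_kX-XA_k^*\|^2$ of a kernel of the form $u(s)\omega(t)$. Such a kernel is symmetric, and the distance from $X$ to the symmetric kernels is $\frac12\|X-X^T\|$. ∎

The next two lemmas analyze the projection step. For $0\le j\le n$, let $B_j$ be the positive semidefinite $d\times d$ matrix with entries

$$(B_j)_{kl}=\sum_{p\le j}\lambda_p^2\,\langle A_kv_p,A_lv_p\rangle .$$

If we ask for more than $d$ leading eigenvectors of such a matrix, we mean all $d$ of them. The projection error is then zero.

**Lemma 3.2.** *Let $n>m$, and let $W_j$ be spanned by $m$ leading eigenvectors of $B_j$. Then*

$$\min_{0\le j\le m}\|\mu-\mu_{W_j}\|\le\sqrt{6m}\,E_m .$$

*Proof.* Take a competitor $\nu$ with error $\varepsilon$. Let $U$ be the linear span of its centers, and put $R=T_{\mu-\nu}$. Let $j$ be the number of eigenvalues with $\lambda_p^2>2\varepsilon^2$. By (3.1), $j\le m$.

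Fix $p\le j$ and put $n_p=\sum_{k\perp U}\|A_kv_p\|^2$. For $\xi\perp U$ we have $A_\xi T_\nu=0$, and so (3.2) gives

$$\lambda_pA_\xi v_p=A_\xi Rv_p=RA_\xi^*v_p .$$

By (3.3), the linear map $\xi\mapsto A_\xi^*v_p$ on $U^\perp$ has squared operator norm at most $1+n_p$. Summing over an orthonormal basis of $U^\perp$, we obtain

$$\lambda_p^2n_p\le\varepsilon^2(1+n_p)\le\varepsilon^2+\tfrac12\lambda_p^2n_p .$$

Thus $\lambda_p^2n_p\le2\varepsilon^2$, and $\operatorname{tr}(P_U^\perp B_j)\le2j\varepsilon^2$.

Among subspaces of dimension at most $m$, this trace is minimized by $W=W_j$. We apply Lemma 3.1(b) to the first $j$ eigenvectors and bound the other terms by $\lambda_p^2$:

$$\|(I-\Gamma_W)\rho\|^2=\sum_p\lambda_p^2\|(I-\Gamma_W)v_p\|^2\le2j\varepsilon^2+2(m-j)\varepsilon^2+\varepsilon^2\le3m\varepsilon^2 .$$

Finally,

$$\|\rho-\Gamma_W\rho\Gamma_W\|^2=\|(I-\Gamma_W)\rho\|^2+\|\Gamma_W\rho(I-\Gamma_W)\|^2\le6m\varepsilon^2 .$$

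The subspaces $W_0,\dots,W_m$ do not depend on $\nu$, so we may take the infimum over $\nu$. ∎

**Lemma 3.3.** *Suppose that a competitor has error $\varepsilon$, and that the linear span $U$ of its centers satisfies $|P_U^\perp x_i|^2\le\Lambda$ for all $i$. Let $W$ be spanned by $m+\lceil2m(1+\Lambda)/\delta\rceil$ leading eigenvectors of $B_n$. Then $\|\mu-\mu_W\|^2\le(1+\delta)\varepsilon^2$.*

*Proof.* By (3.2), $B_n=\sum_{i,j}w_iw_je^{-|x_i-x_j|^2}x_ix_j^T$. For a subspace $Z$, put

$$t_{ij}=2\langle P_Z^\perp x_i,P_Z^\perp x_j\rangle,\qquad \omega_{ij}=w_iw_je^{-|x_i-x_j|^2-t_{ij}} .$$

The matrix $(\omega_{ij})$ is the Gram matrix of the weighted projected points for the norm (2.1). It is positive semidefinite and has positive entries. In particular, $\sum\omega_{ij}t_{ij}\ge0$. By Pythagoras and direct substitution,

$$\|\mu-\mu_Z\|^2=\sum_{i,j}\omega_{ij}(e^{t_{ij}}-1)\le\sum_{i,j}\omega_{ij}t_{ij}e^{t_{ij}}=2\operatorname{tr}(P_Z^\perp B_n). \tag{3.6}$$

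For $Z=U$ we also need a reverse inequality. If $t\le2\Lambda$, then

$$t(e^t-1)\le(2+2\Lambda)(e^t-1-t).$$

For $t\ge0$ this follows from $t^2\le2(e^t-1-t)$. For $t<0$ it holds with the constant $2$, being equivalent to $\tanh(|t|/2)\le|t|/2$. Summing against $\omega_{ij}$, and using $\sum\omega_{ij}t_{ij}\ge0$ and (3.5), gives

$$\operatorname{tr}(P_U^\perp B_n)\le(1+\Lambda)\|\mu-\mu_U\|^2\le(1+\Lambda)\varepsilon^2 .$$

The eigenvalues of $B_n$ after the $m$th therefore sum to at most $(1+\Lambda)\varepsilon^2$. Consequently, all its eigenvalues on $W^\perp$ are at most $\delta\varepsilon^2/(2m)$.

Let $U'=P_W^\perp U$, which has dimension at most $m$, and let $Z$ be its orthogonal complement. By (3.6), $\|\mu-\mu_Z\|^2\le\delta\varepsilon^2$. Since $W+U'$ contains $U$, (3.5) gives $\|\mu-\mu_{W+U'}\|\le\varepsilon$. The projections $\Gamma_{W+U'}$ and $\Gamma_Z$ commute, and their product is $\Gamma_W$. Hence

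$$\|\mu-\mu_W\|^2\le\|\mu-\mu_{W+U'}\|^2+\|\mu-\mu_Z\|^2\le(1+\delta)\varepsilon^2. \qquad ∎$$

We turn to steps 2 and 3. In Lemmas 3.4–3.8, $\mu$ denotes the projected measure, regarded as a measure on $\mathbb R^r$ with $r=\dim W$. All the objects above are now formed in dimension $r$. This does not affect the norm (2.1), which depends only on distances.

With $\tau$, $\theta$, and $N$ as in (2.2), define

$$g_p=\max\{1-\theta/\lambda_p,\,0\},\qquad G=\sum_pg_pv_pv_p^T,\qquad J=I-G,\qquad C_k=A_kG-GA_k .$$

Let $\Pi$ be the orthogonal projection onto the span of $v_1,\dots,v_N$. The score in step 2 is $g(x)=\langle\phi_x,G\phi_x\rangle\in[0,1]$. We also put

$$\ell(x)=1-g(x),\qquad b(x)=\sum_{k=1}^r\|C_k\phi_x\|^2 .$$

Fewer than $m$ of the eigenvalues after the $m$th can exceed $\theta$. The eigenvalues of $J\rho$ on $V$ are $\min\{\lambda_p,\theta\}$. Therefore

$$N\le2m-1,\qquad \theta N\le2\sqrt m\,\tau,\qquad \|J\rho\|\le\sqrt2\,\tau . \tag{3.7}$$

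The following lemma is the central estimate. It says that, apart from a set of small weight, every data point has score close to $0$ or close to $1$.

**Lemma 3.4.** *We have $\int b\,d\mu\le r\theta N$ and $\int g\ell\,d\mu\le(r+1)\theta N$.*

*Proof.* Fix $k$, and put $\alpha_{pq}=\int x_k\psi_p\psi_q\,d\mu=\alpha_{qp}$. By (3.2), $A_k$ maps $V$ into itself, and $\langle v_p,A_kv_q\rangle=\alpha_{pq}/\lambda_q$. Bessel's inequality and (3.3) give

$$\sum_q\frac{\alpha_{pq}^2}{\lambda_q^2}\le\|A_k^*v_p\|^2=1+\|A_kv_p\|^2=1+\sum_q\frac{\alpha_{pq}^2}{\lambda_p^2}.$$

Multiply by $g_p$, sum over $p$, and combine the terms $(p,q)$ and $(q,p)$. The result is

$$\sum_{p<q}(g_p-g_q)\,\alpha_{pq}^2\Big(\frac1{\lambda_q^2}-\frac1{\lambda_p^2}\Big)\le\sum_pg_p\le N. \tag{3.8}$$

On the other hand, $\langle v_p,C_kv_q\rangle=(g_q-g_p)\alpha_{pq}/\lambda_q$. Hence

$$\int\|C_k\phi_x\|^2d\mu=\sum_q\lambda_q\|C_kv_q\|^2=\sum_{p<q}(g_p-g_q)^2\alpha_{pq}^2\Big(\frac1{\lambda_p}+\frac1{\lambda_q}\Big).$$

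For $p<q$ we have $0\le g_p-g_q\le\theta(1/\lambda_q-1/\lambda_p)$. By (3.8), the last sum is thus at most $\theta N$. Summing over $k$ proves the first claim.

Since $C_k\phi_x=(A_k-x_k)G\phi_x$, Lemma 3.1(a) gives

$$b(x)\ge\|G\phi_x\|^2-g(x)^2=g(x)\ell(x)-\langle\phi_x,GJ\phi_x\rangle .$$

The integral of $\langle\phi_x,GJ\phi_x\rangle$ is $\sum_pg_p(1-g_p)\lambda_p=\theta\sum_pg_p\le\theta N$. The second claim follows. ∎

Points of low score may carry most of the weight, but their sum has small norm.

**Lemma 3.5.** *Let $\mu_0$ be the restriction of $\mu$ to $\{g<1/2\}$. Then $\|\mu_0\|\le4(r+1)\sqrt m\,\tau+\sqrt2\,\tau$.*

*Proof.* Put $\rho_0=T_{\mu_0}$, so that $0\preceq\rho_0\preceq\rho$, and write

$$\rho_0=\rho_0^{1/2}G\rho_0^{1/2}+\rho_0^{1/2}J\rho_0^{1/2}.$$

The first term is positive semidefinite. Its norm is therefore at most its trace, which is $\int g\,d\mu_0\le2\int g\ell\,d\mu$. The second term has the same nonzero eigenvalues as $J^{1/2}\rho_0J^{1/2}$, and $0\preceq J^{1/2}\rho_0J^{1/2}\preceq J\rho$. Its norm is therefore at most $\|J\rho\|$. Now apply Lemma 3.4 and (3.7). ∎

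For the remaining points, the constraints in step 3 remove all terms of first order in the small quantities $\sqrt\ell$ and $\sqrt b$. To state this, define the $(r+1)$-tuple of operators

$$z(x)=\Big(\big[\,2C_k\phi_x\phi_x^T(I-\Pi)\,\big]_{k=1}^r,\ \ \sqrt2\,J\phi_x\phi_x^TJ\Big),$$

viewed as a vector in the direct sum of the Hilbert–Schmidt spaces.

**Lemma 3.6.** *We have $\|z(x)\|\le\sqrt2\,(b(x)+\ell(x))$. If a signed measure $\Delta$ on the data points satisfies*

$$\int\psi_p\psi_q\,d\Delta=0,\qquad\int x_k\psi_p\psi_q\,d\Delta=0\qquad(p,q\le N,\ k\le r), \tag{3.9}$$

*then $\|\Delta\|\le\|\int z\,d\Delta\|$.*

*Proof.* Since $I-\Pi\preceq J$ and $J^2\preceq J$, we have $\|z\|^2\le4b\ell+2\ell^2\le2(b+\ell)^2$.

Put $X=T_\Delta$ and $Y=GX$. Conditions (3.9) say that $\Pi X\Pi=0$ and $\Pi A_kX\Pi=0$. The first of these gives $Y=\Pi Y(I-\Pi)$. Hence $Y$ is orthogonal to $Y^T$, and $\|Y\pm Y^T\|^2=2\|Y\|^2$. By (3.2),

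$$A_kY-YA_k^*=A_kGX-GA_kX=C_kX .$$

Furthermore, $C_kX\Pi=A_kGX\Pi-GA_kX\Pi=0$. Lemma 3.1(c), applied to $Y$, now gives

$$\|Y\|^2\le\sum_k\|C_kX(I-\Pi)\|^2 .$$

Finally, $GXG=0$ implies $X=Y+Y^T+JXJ$. Therefore

$$\|X\|^2\le4\|Y\|^2+2\|JXJ\|^2\le\Big\|\int z\,d\Delta\Big\|^2. \qquad ∎$$

**Lemma 3.7.** *Let $w_i\ge0$, let $a_i\in\mathbb R^D$, and let $z_i$ be vectors in a Hilbert space whose Gram matrix is given. Put $Q=\sum_iw_i\|z_i\|$. In polynomial time one can find weights $\hat w_i\ge0$ with $\sum_i\hat w_ia_i=\sum_iw_ia_i$ and with whichever of the following properties one chooses:*

(a) *at most $D+1$ weights are nonzero, and $\|\sum_i(w_i-\hat w_i)z_i\|\le2Q$;*

(b) *at most $M$ weights are nonzero, for a given $M\ge8(D+1)$, and $\|\sum_i(w_i-\hat w_i)z_i\|\le62Q/\sqrt M$.*

*Proof.* For (a), apply Carathéodory's theorem for cones to the vectors $(a_i,\|z_i\|)$, and then the triangle inequality.

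For (b), we repeat the following round while the number $s$ of nonzero weights exceeds $M$. Among these weights, let $\mathcal I$ index the $\lceil s/2\rceil$ smallest values of $w_i\|z_i\|$. Each such value is at most $2Q/s$. The Gram matrix of $(w_iz_i)_{i\in\mathcal I}$ thus has trace at most $2Q^2/s$, so at most $s/8$ of its eigenvalues exceed $16Q^2/s^2$.

Consider the polytope of all $y\in[-1,1]^{\mathcal I}$ that are orthogonal to the corresponding eigenvectors and satisfy $\sum_{i\in\mathcal I}y_iw_i(a_i,\|z_i\|)=0$. It is symmetric about the origin, and it is cut from the cube by at most $s/8+D+1\le s/4$ equations. A vertex $y$, which can be found by linear algebra, therefore has at least $s/4$ coordinates equal to $\pm1$. Replacing $y$ by $-y$ if necessary, we may assume that at least $s/8$ of them equal $-1$.

Replace $w_i$ by $(1+y_i)w_i$ for $i\in\mathcal I$. This preserves nonnegativity, the constraints, and $Q$. It leaves at most $7s/8$ nonzero weights, and it moves $\sum_iw_iz_i$ by at most $(4Q/s)|y|\le4Q/\sqrt s$. The total movement over all rounds is at most

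$$\frac{4Q}{\sqrt M}\sum_{j\ge0}(7/8)^{j/2}\le\frac{62Q}{\sqrt M}. \qquad ∎$$

**Lemma 3.8.** *Let $0<\gamma\le1/2$, and let $\mu_1$ be the restriction of $\mu$ to $\{g\ge\gamma\}$. In polynomial time one can find a nonnegative measure $\hat\mu$ with whichever of the following properties one chooses:*

(a) *it has at most $(r+1)m(2m-1)+1$ points, and $\|\mu_1-\hat\mu\|\le6\sqrt2\,(r+1)\sqrt m\,\tau/\gamma$;*

(b) *it has at most $M$ points, for a given $M\ge16(r+1)m^2$, and $\|\mu_1-\hat\mu\|\le264\,(r+1)\sqrt{m/M}\,\tau/\gamma$.*

*Proof.* The number of distinct constraints in (3.9) is at most

$$D=(r+1)N(N+1)/2\le(r+1)m(2m-1),$$

and $8(D+1)\le16(r+1)m^2$. On the support of $\mu_1$ we have $\ell\le g\ell/\gamma$. Lemmas 3.4 and 3.6, together with (3.7), give

$$\int\|z\|\,d\mu_1\le\sqrt2\Big(r+\frac{r+1}\gamma\Big)\theta N\le\frac{3\sqrt2\,(r+1)\sqrt m\,\tau}{\gamma}.$$

Apply Lemma 3.7, and then Lemma 3.6 with $\Delta=\mu_1-\hat\mu$. In the basis $(v_p)$, the operators involved are explicit matrices of order at most $n$. The required Gram matrix can thus be computed in polynomial time. ∎

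In the two remaining proofs, $\mu$ is again the input measure. Recall that the value of $\tau$ for any projected measure is at most $E_m$.

*Proof of Theorem 2.1.* Compute the subspaces of Lemma 3.2, evaluate their errors by (2.1), and project onto the best one. Then $r\le m$. Filter with $\gamma=1/2$, and reweight by Lemma 3.8(a). The output has at most $(m+1)m(2m-1)+1\le3m^3$ points. By Lemmas 3.2, 3.5, and 3.8, and since $r+1\le2m$, its error is at most

$$\big(\sqrt{6m}+8m^{3/2}+\sqrt2+24\sqrt2\,m^{3/2}\big)E_m\le46\,m^{3/2}E_m. \qquad ∎$$

*Proof of Theorem 2.2.* We compute two candidates and return the one with the smaller error.

For the first, apply Lemma 3.7(b) to the input with $z_i=\phi_{x_i}\phi_{x_i}^T$, no constraints, and $M=\lceil(496/(\beta\delta))^2\rceil$. Here $Q=1$, so the error is at most $\beta\delta/8$. This proves the theorem if $E_m\ge\beta/8$.

For the second, project onto the subspace $W$ of Lemma 3.3 with $\Lambda=\log(2/\beta)$. Then $r=O(m\log(2/\beta)/\delta)$. Filter with $\gamma=\beta/2$, and reweight by Lemma 3.8(b) with

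$$M=\Big\lceil\max\Big\{16(r+1)m^2,\ m\Big(\frac{1056\,(r+1)}{\beta\delta}\Big)^2\Big\}\Big\rceil .$$

Both candidates have the stated size.

Suppose that $E_m<\beta/8$. Take a competitor with error $\varepsilon<\beta/8$, and let $U$ be the span of its centers. Condition (2.3) says that $\langle\phi_{x_i},\rho\,\phi_{x_i}\rangle\ge\beta$. For any subspace $Z$ with $\|\mu-\mu_Z\|\le2\varepsilon$, (3.4) gives

$$e^{-|P_Z^\perp x_i|^2}\,\langle\phi_{P_Zx_i},T_{\mu_Z}\phi_{P_Zx_i}\rangle=\langle\phi_{x_i},T_{\mu_Z}\phi_{x_i}\rangle\ge\beta-2\varepsilon\ge\tfrac34\beta . \tag{3.10}$$

Both factors on the left are at most $1$, so each is at least $3\beta/4$.

By (3.5) we may take $Z=U$. This shows that $|P_U^\perp x_i|^2\le\Lambda$ for all $i$. Lemma 3.3 then gives $\|\mu-\mu_W\|\le(1+\delta/2)\varepsilon$.

We may therefore also take $Z=W$ in (3.10). The eigenvalues of $T_{\mu_W}$ are at most $1$, so $T_{\mu_W}\preceq G+\theta I$. Since $\theta\le\tau\le\varepsilon$, every projected point has score at least $3\beta/4-\beta/8\ge\gamma$. Thus the filter deletes nothing.

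By Lemma 3.8(b), reweighting adds an error of at most $\delta\tau/2\le\delta\varepsilon/2$. The total error is at most $(1+\delta)\varepsilon$. The output does not depend on the competitor, and taking the infimum completes the proof. ∎

## 4. Mean shift on the pared KDE.

**4.1. Review of mean shift.** In this section we choose coordinates in which the mean shift bandwidth matrix is $\mathbf I$. Up to a constant, the KDE is $u(x)=\sum_iw_ie^{-|x-x_i|^2/2}$, and one mean shift step is

$$\mathcal M(x)=x+\nabla u(x)/u(x).$$

Pointwise control of $u$ and its derivatives comes from the norm $\|\cdot\|_{\mathcal H}$ of the reproducing kernel Hilbert space of $e^{-|x-x'|^2/2}$. For a sum of kernels, this norm equals the normalized $L_2$ norm of the sum with the same centers and weights and with bandwidth matrix $\mathbf I/2$. Hence Theorems 2.1 and 2.2, applied with $\mathbf H=\mathbf I/2$, give their relative-error guarantees in $\|\cdot\|_{\mathcal H}$.

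**4.2. Steps and modes.** Freedman and Kisilev asked whether the modes of a pared KDE are close to those of the original. A standard perturbation argument transfers our bounds to the nondegenerate modes.

**Proposition 4.1.** *Let $\hat u$ be a weighted KDE with mean shift map $\hat{\mathcal M}$, and suppose that $\|u-\hat u\|_{\mathcal H}\le\varepsilon$.*

(a) *If $u(x)>\varepsilon$, then*
$$|\hat{\mathcal M}(x)-\mathcal M(x)|\le\frac{\varepsilon\,(1+|\mathcal M(x)-x|)}{u(x)-\varepsilon}.$$

(b) *Every critical point of $\hat u$ satisfies $|\nabla u|\le\varepsilon$.*

(c) *Let $x^*$ be a mode of $u$ with $\nabla^2u(x^*)\preceq-a\mathbf I$, where $a>0$ and $\varepsilon\le a^2/40$. Then $\hat u$ has exactly one critical point within distance $a/16$ of $x^*$. It is a mode, and it lies within distance $2\varepsilon/a$ of $x^*$.*

*Proof.* By the reproducing property, the derivatives of orders $0,1,2,3$ of any $v\in\mathcal H$ along unit vectors are bounded by $\|v\|_{\mathcal H}$ times $1,1,\sqrt3,\sqrt{15}$, respectively. This gives (b). It also gives (a), because

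$$\hat u\,(\hat{\mathcal M}-\mathcal M)=\nabla(\hat u-u)+(u-\hat u)\,\nabla u/u .$$

For (c), note that $\|u\|_{\mathcal H}\le1$, and hence $a\le\sqrt3$. On the closed ball of radius $a/16$ about $x^*$,

$$\nabla^2\hat u\preceq(-a+a/4+\sqrt3\,\varepsilon)\mathbf I\preceq-(a/2)\mathbf I .$$

Since $|\nabla\hat u(x^*)|\le\varepsilon$, strong concavity places the maximizer of $\hat u$ over the ball within distance $2\varepsilon/a<a/16$ of $x^*$. It is therefore interior, and it is the only critical point in the ball. ∎

**4.3. Complexity analysis.** After paring by Theorem 2.1, one mean shift step costs $O(m^3d)$ operations instead of $O(nd)$. The paring itself diagonalizes $n\times n$ matrices, so it pays off when the KDE is to be stored or queried many times. We do not claim a speed-up for a single clustering run. Proposition 4.1 also makes no claim about the boundaries between basins of attraction.

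## 5. Three limiting examples.

We return to the normalization (2.1). The examples concern ratios of errors, so we may multiply $\mu$ by any positive constant. Expanding $e^{2\langle x,x'\rangle}$ gives

$$\|\nu\|^2=\sum_{j\ge0}\frac{2^j}{j!}\,\|\mathsf m_j(\nu)\|_F^2,\qquad\mathsf m_j(\nu)=\int e^{-|x|^2}x^{\otimes j}\,d\nu(x). \tag{5.1}$$

We call the weights of $e^{-|x|^2}d\nu$ the *damped weights* of $\nu$. The standard basis vectors are denoted by $\mathbf e_k$.

**5.1. The points must be moved.** Let $\mu$ be uniform on $\mathbf e_1,\dots,\mathbf e_n$ in $\mathbb R^n$. Condition (2.3) holds with $\beta=e^{-2}$. A single point at the origin with weight $e^{-1}$ has squared error $(1-e^{-2})/n$, so $E_1\le n^{-1/2}$.

Now put arbitrary weights, with sum $c$, on $M\le n/2$ of the data points. The squared error is at least

$$e^{-2}(1-c)^2+(1-e^{-2})\frac{(c-M/n)^2}{M}=\Omega(1/M).$$

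Thus any method that selects and reweights data points needs $\Omega(n)$ of them to come within a constant factor of $E_1$.

**5.2. A polynomial factor is needed in Theorem 2.1.**

**Proposition 5.1.** *Let $M\ge1$, $L=\log(3M)$, $d\ge32L^2$, and $m=2d+1$. There is an equal-weight KDE in $\mathbb R^d$ for which every weighted KDE with $M$ points has error at least $\sqrt m\,E_m/(40L)$.*

*Proof.* Let $s^2=4L/d$, and let the damped weights of $\mu$ form the uniform probability distribution on $\{-s,s\}^d$. Put $q=2s^4d=32L^2/d\le1$. Then $\|\mu\|^2=\cosh^d(2s^2)\le e^q$. In (5.1), the terms with $j\le3$ sum to $1+q$. The other terms therefore sum to at most $e^q-1-q\le q^2$.

Give the points $\pm t\mathbf e_k$ damped weight $s^2/(2t^2)$ each, and give the origin damped weight $1-ds^2/t^2$. This competitor matches $\mathsf m_0,\dots,\mathsf m_3$. Its own terms with $j\ge4$ in (5.1) have a sum that tends to zero as $t\to0$. Hence $E_m\le q$.

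Let $\nu\ge0$ have $M$ points and error at most $1$. Then $\|\nu\|\le3$, so each of its weights is at most $3$. Also, $\mathsf m_0(\nu)\le2$. Separating the points with $|x|^2\le L$ from the others gives

$$\operatorname{tr}\mathsf m_2(\nu)\le2L+3MLe^{-L}=3L,$$

whereas $\operatorname{tr}\mathsf m_2(\mu)=4L$. By (5.1), $\|\mu-\nu\|\ge\sqrt2\,L/\sqrt d$. This bound also holds trivially when the error exceeds $1$. Its ratio to $q$ is $\sqrt{2d}/(32L)\ge\sqrt m/(40L)$. ∎

For outputs of polynomial size, the factor in Theorem 2.1 therefore cannot be reduced below order $\sqrt m/\log m$, whatever the running time.

**5.3. Projection and reweighting need cubic size.**

**Proposition 5.2.** *Let $m=2d$ and $F\ge1$. There is an input in $\mathbb R^d$, satisfying (2.3) with $\beta=1/2$, with the following property. Any approximation obtained by projecting the data onto a linear subspace and reweighting must use at least $m^3/48$ points to have error at most $FE_m$.*

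*Proof.* Let $D=\binom{d+3}{3}\ge m^3/48$. Let $\chi(y)\in\mathbb R^D$ list the monomials of degree at most three, and let $\bar\chi$ be its mean under the standard normal distribution. Draw independent standard normal points $y_1,y_2,\dots$.

Almost surely, $\bar\chi$ is not in the span of any $D-1$ of the vectors $\chi(y_i)$, because the relevant determinant is a nonzero polynomial. Also, $\bar\chi$ lies in the relative interior of the convex hull of $\chi(\mathbb R^d)$, and the $y_i$ are almost surely dense. Hence $\bar\chi$ is a convex combination of finitely many $\chi(y_i)$.

Use the positive coefficients of this combination as damped weights at the points $sy_i$, and let $s\to0$. After normalization, (2.3) holds with $\beta=1/2$ for small $s$. The $2d$ points $\pm s\sqrt d\,\mathbf e_k$, with damped weights $1/(2d)$, match $\mathsf m_0,\dots,\mathsf m_3$. Thus $E_m=O(s^4)$.

A measure supported in a proper linear subspace has error at least $\sqrt2\,s^2$, since $\mathsf m_2(\mu)=s^2\mathbf I$. A measure on fewer than $D$ of the original points has error at least $cs^3$, with $c>0$ independent of $s$. Indeed, $\bar\chi$ is at positive distance from each of the finitely many spans above, and (5.1) applies. For small $s$, both errors exceed $FE_m$. ∎

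## 6. Conclusion.

For Gaussian kernels of fixed bandwidth, with free weights and the $L_2$ distance, KDE paring admits polynomial-time relative-error approximation in every dimension. Cubically many points give an $O(m^{3/2})$-approximation for arbitrary data. With an additional factor polynomial in $1/\beta$ and $1/\delta$ in the size, they give a $(1+\delta)$-approximation under condition (2.3).

Two questions remain open. Proposition 5.1 relies on negative weights, so it does not rule out a constant factor for arbitrary data when the competitor must itself be a weighted KDE. We have also not treated competitors that change the bandwidth, which the formulation in [8] allows.
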